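# Sharp Rates for the Global Minimum of Large-Scale Transformers with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory replaces a Transformer of depth $L$ and width $M$ by a continuous model. Existing guarantees have a depth error of order $1/L$, but they assume bounded parameters or a finite training horizon. We study the global minimum of the weight decay objective without such a restriction. For softmax attention and HuberizedReLU feed-forward layers, the example of Gao et al. (2024), the discrete minimum on any finite data set exceeds the mean-field infimum by at most $C(L^{-1/2}+(ML)^{-1/3})$. Both exponents are optimal, in every token dimension and context length. The depth exponent comes from combining two encoders: with ReLU, either encoder alone achieves $1/L$, while the sharp rate for the two together is $L^{-1/2}$. We also give an example in which the Wasserstein gradient flow, started uniformly on a ball, approaches the infimum at rate $1/\tau$ up to a logarithm, while its largest weights diverge and almost all neurons die.

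## 1 Introduction

A deep and wide Transformer can be modeled by a differential equation in depth whose velocity is an average over a distribution of parameters. This description was developed for shallow networks [8] and ResNets [17, 9], and Gao et al. [11] extended it to Transformers trained with weight decay. They bound the error between a network of depth $L$ and width $M$ and its limit by $C(L^{-1}+\sqrt{\log(L+1)/M})$. For residual networks trained for a fixed number of steps, the order has since been sharpened to $L^{-1}+(ML)^{-1/2}$ [7, 6, 13].

These estimates need control of the size of the parameters. Over a finite horizon, that control can be proved. At the end of training it is assumed. Proposition 3.3 of [11] compares the discrete minimum only with distributions supported in a fixed ball, and Theorem 4.1 of [11] supposes that the flow stays in such a ball. Both restrictions are motivated there by the expectation that weight decay confines solutions to a compact set. To our knowledge, no rate is known for approximating the unrestricted mean-field optimum.

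### 1.1 Our contribution

We show that weight decay does not confine the parameters, and we determine the price of removing the ball.

i. On every finite data set, the discrete minimum exceeds the unrestricted infimum by at most $C(L^{-1/2}+(ML)^{-1/3})$. For arbitrary bounded data the same holds with $(ML)^{-1/4}$ (Theorem 3.1).

ii. On an explicit family of tasks, every network exceeds the infimum by at least $c(L^{-1/2}+(ML)^{-1/3})$ (Theorem 3.2). Thus no training algorithm can reach the unrestricted optimum at the rate of [11], or at the sharper rate of [7].

iii. Gradient flow itself can leave every ball. In an example with the initialization suggested in [11], we prove convergence to the infimum with no hypothesis on the trajectory. The largest weights grow at least like $\tau/\log\tau$, and the weak limit has no feed-forward part (Theorem 4.1).

Two mechanisms produce the exponents. First, attention is cheapest when spread over all depths, whereas a feed-forward computation can be compressed into an arbitrarily short depth interval at no cost. A finite network that imitates this with $k$ blocks pays $1/k$ for its step size and $k/L$ for the length of the interval. Second, a smoothed ReLU neuron is most efficient when it is infinitely large. With $k$ active neurons, the network pays $\sqrt{k/(ML)}$ for their finite size, and again $1/k$ for its step size.

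**Additional related works.** These are discussed in Appendix B, with the origins of the tools we use.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|Z\|_{\rm col}$ for the largest norm of a column of $Z$. For a vector $x$, let $\mathrm{osc}(x)=\max_i x_i-\min_i x_i$. We set $P=ML$ and write $\langle\cdot\rangle$ for the average over $(l,j)\in[L]\times[M]$. The positive constants $c,C$ may change from line to line and never depend on $L$, $M$ or the training time $\tau$.

## 2 Transformer model

### 2.1 Data setting

An input is a sequence $H\in\mathbb R^{D\times(N+1)}$ with $D,N\ge1$. It has law $\mu$ and a real label $y(H)$. The read-out of a state $Z=(z_1,\dots,z_{N+1})$ is $\mathrm{Read}[Z]=\mathbf e^\top z_{N+1}$, where $\mathbf e$ is a fixed coordinate vector.

### 2.2 Model

We use the encoders of [11, Appendix G], with one hidden neuron per particle:
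$$f(Z,\theta)=VZ\,\mathrm{softmax}(Z^\top WZ),\qquad h(Z,w)=a\,\sigma(b^\top Z).$$
The softmax acts on columns. A *head* $\theta=(V,W)$ is a pair of $D\times D$ matrices, a *neuron* $w=(a,b)$ is a pair of vectors in $\mathbb R^D$, and $\beta=(\theta,w)$. The HuberizedReLU activation $\sigma(x)$ equals $0$ for $x\le0$, $x^2/2$ for $0\le x\le1$, and $x-1/2$ for $x\ge1$. We also allow ReLU. We put $\chi=1$ for HuberizedReLU and $\chi=0$ for ReLU.

Starting from $Z_0=H$, block $l\in[L]$ computes
$$Z_{l-1/2}=Z_{l-1}+\frac1{2P}\sum_{j=1}^Mf(Z_{l-1},\theta_{lj}),\qquad Z_l=Z_{l-1/2}+\frac1{2P}\sum_{j=1}^Mh(Z_{l-1/2},w_{lj}).$$
For $\Theta=(\beta_{lj})$ and $\lambda>0$, define
$$\widehat R(\Theta)=\tfrac12\mathbb E_\mu(\mathrm{Read}[Z_L]-y)^2,\qquad \widehat Q(\Theta)=\widehat R(\Theta)+\tfrac\lambda2\langle\|\beta\|^2\rangle,\qquad \widehat Q_{L,M}=\min_\Theta\widehat Q(\Theta).$$
The minimum exists because $\widehat Q$ is continuous and coercive.

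### 2.3 Continuous Transformer and gradient flow

Let $\rho=(\rho_t)_{t\in[0,1]}$ be a measurable family of probability measures with a common bounded support. The continuous Transformer and its objective are
$$\partial_tT=\tfrac12\int\big(f(T,\theta)+h(T,w)\big)\,d\rho_t,\qquad T(0)=H,$$
$$R(\rho)=\tfrac12\mathbb E_\mu(\mathrm{Read}[T(1)]-y)^2,\qquad Q(\rho)=R(\rho)+\tfrac\lambda2\int_0^1\!\!\int\|\beta\|^2d\rho_t\,dt .$$
Each depth has unit mass, as along the flow of [11]. We impose no regularity in $t$. Let $Q_r$ be the infimum of $Q$ over families supported in $\{\|\beta\|\le r\}$, and let
$$Q_*=\inf_{r>0}Q_r .$$
The Wasserstein gradient flow $\rho^{(\tau)}$ keeps each particle at its depth and moves it with velocity $-\nabla_\beta\frac{\delta Q}{\delta\rho}$.

## 3 Approximation of the global minimum

### 3.1 Assumptions

The upper bound needs only bounded data.

**Assumption 1 (Data regularity).** On the support of $\mu$, we have $\|H\|_{\rm col}\le B$ and $|y(H)|\le B$. The number of points in the support is denoted by $n\le\infty$.

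The lower bound concerns tasks in which the network must enlarge a signal.

**Assumption 2 (Amplification task).** For some $\kappa\ge2$, $y_0\ge3\kappa$ and $\epsilon\in[0,1]$, every input has the form $H=\mathbf e\,x^\top$ with $x\in[\kappa,\kappa+\epsilon]^{N+1}$, and $|y(H)-y_0|\le\epsilon$. We set $\nu=\mathbb E_\mu[\mathrm{osc}(x)^2]$.

**Remark.** The condition $\nu>0$ says that the tokens are not always identical. The law of $x$ is otherwise arbitrary. It may be a single sequence or have a density.

### 3.2 Matching upper and lower bounds

**Theorem 3.1 (Approximation without bounded support).** *Under Assumption 1, there is $C=C(D,N,B,\lambda)$ such that the following hold for all $L,M\ge1$.*

*i. For both activations,*
$$\widehat Q_{L,M}-Q_*\le C\Big(L^{-1/2}+\min\Big\{\Big(\frac n{ML}\Big)^{1/3},(ML)^{-1/4}\Big\}\Big).$$

*ii. For ReLU, $\widehat Q_{L,M}-Q_*\le CnL^{-1/2}$.*

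*iii. For ReLU, if either $f$ or $h$ is replaced by zero in both models, then $\widehat Q_{L,M}-Q_*\le CnL^{-1}$.*

**Theorem 3.2 (Lower bound).** *Fix $D,N,\kappa,y_0$ and $\lambda\in(0,1]$. There is $\epsilon_0>0$ with the following property. For every task satisfying Assumption 2 with $\epsilon\le\epsilon_0$ and $\nu>0$, there are $c,L_0>0$ such that*
$$\widehat Q_{L,M}-Q_*\ge c\big(L^{-1/2}+\chi\,(ML)^{-1/3}\big)\qquad\text{for all }L\ge L_0,\ M\ge1 .$$

On finite data sets the two theorems match at every ratio of width to depth, for both activations. For arbitrary $\mu$ they match when $M\ge L$. Theorem 3.2 is consistent with [11, Proposition 3.3], which concerns $Q_r$ and has a constant depending on $r$.

The rate also changes the preferred shape of the network. At a fixed budget $ML$, the finite-horizon bound $L^{-1}+(ML)^{-1/2}$ has its best order once $L\gtrsim M$. For HuberizedReLU on the finite tasks above, the excess over $Q_*$ has its best order only when $L\gtrsim M^2$.

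To describe the minimizers, let $c_l=\frac1{4P}\sum_j\|w_{lj}\|^2$ measure the size of the $l$-th feed-forward layer.

**Corollary 3.1 (Structure of minimizers).** *For the tasks of Theorem 3.2, $Q_r>Q_*$ for every $r$. Suppose also that $n<\infty$ and $\chi=1$, and put $\varepsilon_{L,M}=L^{-1/2}+(ML)^{-1/3}$. Then for large $L$, every minimizer of $\widehat Q$ satisfies*
$$\sum_lc_l\ge\frac13,\qquad\sum_l\frac lL\,c_l\le C\varepsilon_{L,M},\qquad\max_{l,j}\|w_{lj}\|\ge\frac c{\varepsilon_{L,M}}.$$

The feed-forward computation therefore takes place in a vanishing fraction of the blocks, at the start of the network, and it uses weights that diverge with the size of the model.

## 4 Global convergence with diverging weights

### 4.1 An additional assumption

**Assumption 3 (Initialization).** The initial law $\rho_0$ is the same at every depth and has bounded support. Its $w$-marginal has a bounded density and gives positive mass to $\{a>0,\ b>0\}$.

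In this section $D=1$ and $\chi=1$. The uniform law on any centered ball satisfies the assumption.

### 4.2 Global convergence result

**Theorem 4.1 (Convergence by coarsening).** *Under Assumption 3, there are $\kappa\ge2$ and $y_0\ge3\kappa$, depending only on $\rho_0$, such that the following hold for the amplification task with $\epsilon=0$, every $\lambda\in(0,1]$, and all large $\tau$.*

*i. $Q(\rho^{(\tau)})-Q_*\le C\log\tau/\tau$, and $\limsup_{\tau\to\infty}\tau\,(Q(\rho^{(\tau)})-Q_*)>0$.*

*ii. The support of $\rho^{(\tau)}$ contains neurons with $\|w\|\ge c\tau/\log\tau$. All but a fraction $C(\log\tau/\tau)^2$ of the neurons have $\|w\|\le e^{-c\tau}$.*

*iii. The flow converges weakly to the family $\rho_\infty$ given by the point mass at $(V,W,a,b)=(1,0,0,0)$. We have $\lim_\tau R(\rho^{(\tau)})\le\lambda^2$, but $R(\rho_\infty)\ge1$.*

*The constants depend on $\rho_0$ and $\lambda$.*

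Thus the boundedness hypothesis of [11, Theorem 4.1] does not follow from weight decay, even when the flow converges weakly. Without it, the weak limit need not describe the trained model.

**Corollary 4.1 (Long-time approximation error).** *In this setting there is $L_0$ such that, for $L\ge L_0$, $M\ge1$ and $\tau\ge C(ML)^{1/3}\log(ML)$, every $\Theta$ satisfies*
$$\widehat Q(\Theta)-Q(\rho^{(\tau)})\ge c\,(ML)^{-1/3}.$$

An error bound of order $L^{-1}+(ML)^{-1/2}$ for the objective therefore cannot hold uniformly in time, even though the mean-field flow converges globally.

## 5 Proof ideas of main theorems

**Idea for Theorem 3.1.** Large heads can be deleted at no loss. Large neurons can be split into neurons of norm $r$ at a loss of $1/r$. We then stretch the depth variable where the feed-forward layers are most active, at a loss of $\delta$, until their squared norm per unit depth is at most $1/\delta$. Discretization adds $1/(\delta L)$, and a balanced selection of particles adds $nr^2/P$.

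**Idea for Theorem 3.2.** We turn the best discrete network into a better continuous one. A comparison inequality for softmax bounds the token norms by a scalar network. In that network we replace each feed-forward layer by an exact dilation and move all dilations to the input. Attention then sees larger tokens, so it needs smaller key-query matrices.

**Idea for Theorem 4.1.** The size $u$ of a surviving neuron obeys an affine equation $\dot u=(g-\lambda)u-g/(2z)$, whose coefficients are shared by all neurons at the same depth. This has the form of the Carr–Penrose model of Ostwald ripening [5], in which large particles grow at the expense of small ones. The bound on the second moment forces the surviving fraction to decay, and a gradient inequality turns that decay into a convergence rate.

## 6 Conclusion

The radius restriction in the approximation of the global minimum can be removed. On finite data, the exact worst-case price is the rate $L^{-1/2}+(ML)^{-1/3}$.

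Our results concern the regularized objective, for the model of [11] without normalization layers. Theorem 3.1 is one-sided, like the proposition it extends. For data with infinite support and $M\ll L$, we locate the optimal exponent of $ML$ only between $1/4$ and $1/3$. Theorem 4.1 treats one sequence of identical scalar tokens, and we do not know whether gradient flow reaches $Q_*$ when $\nu>0$.

## A Overview of Appendix

Appendix B discusses related work, and Appendix C states the technical lemmas. Appendices D and E prove the results of Sections 3 and 4. Appendix F proves the lemmas.

## B Additional related work

**Limits of deep models.** Thorpe and van Gennip [19] prove Γ-convergence for ResNets under a penalty that enforces regularity in depth. Huan and Yuan [15] compare discrete and continuous optimal values for Transformers with a compact parameter set. Barboni et al. [2] study training of the continuous Transformer. Gibson and Reisinger [12] show that AdamW keeps the parameters in a compact set, a property that fails for gradient flow by Theorem 4.1. Glasgow and Bruna [14] obtain uniform-in-time approximation for shallow networks whose mean-field loss decays quickly.

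**The cost of weight decay.** It is well known that weight decay acts as an $\ell_1$ penalty on ReLU neurons [18]. Boix-Adserà [3] computes the resulting logarithmic cost of amplification in deep linear ResNets, which reappears in the function $\Psi$ below. Esteve-Yagüe and Geshkovski [10] show that an $L^1$ penalty, together with a loss integrated over depth, concentrates controls at early depths. In our examples the loss is terminal, and the preference for early depths comes from softmax.

**Tools.** The change of depth variable is the standard reparametrization of impulsive control [4]. Particle selection uses Maurey's sampling argument and the balancing theorem of [1]. The lower bound on the speed in Theorem 4.1 is a dissipation argument in the spirit of Kohn and Otto [16].

## C Proof setup

### C.1 Additional technical notations

The *cost* of a model is its penalty divided by $\lambda$. For $q\in\mathbb R^D$, let
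$$m(Z,q)=\sum_kp_kz_k,\qquad p_k\propto\exp(q^\top z_k).$$
Column $i$ of $f(Z,\theta)$ is then $Vm(Z,Wz_i)$. We use the same notation for scalar tokens. We have
$$\|f(Z,\theta)\|_{\rm col}\le\|V\|\,\|Z\|_{\rm col},\qquad\|h(Z,w)\|_{\rm col}\le\tfrac12\|w\|^2\|Z\|_{\rm col}.\tag{C.1}$$

Under Assumption 2 and for $\lambda\le1$, define
$$\Psi(z)=\tfrac12(y_0-z)^2+2\lambda\log(z/\kappa)-\lambda/2 .$$
On $[\kappa,\infty)$ we have $\Psi''\ge1/2$, and $\Psi'(y_0-1)<0<\Psi'(y_0)$. Hence $\Psi$ has a unique minimizer $z_*\in(y_0-1,y_0)$ on this half-line. We put
$$q_*=\Psi(z_*),\qquad S_*=\log(z_*/\kappa)-\tfrac12>0.4,\qquad\xi_0=\tfrac12(y_0-z_*)\in(0,\tfrac12).$$

### C.2 Useful technical lemmas

**Lemma C.1 (Stability).** *Under Assumption 1, consider discrete or continuous models of cost at most $A_0$. Their states lie in a ball $\|Z\|_{\rm col}\le B_0$. On this ball, the Lipschitz constants of their residual updates sum, or integrate, to at most $C$. If the updates of two such models differ on the ball by a total of at most $\eta$, their risks differ by at most $C\eta$. Here $B_0$ and $C$ depend only on $A_0$ and $B$. The same holds when the neuron measures have arbitrary finite mass.*

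**Lemma C.2 (Loss of a finite neuron).** *For $a,b\in\mathbb R$, $z\ge1$ and $r=\sqrt{a^2+b^2}$,*
$$\tfrac12r^2z-a\sigma(bz)\ge\tfrac\chi{18}\min(r,r^2).$$

**Lemma C.3 (Scalar majorant of softmax).** *If $\|z_k\|\le u_k\le B_0$ for all $k$, and $\|q\|\le s\le1/(3B_0)$, then $\|m(Z,q)\|\le m(u,s)$.*

**Lemma C.4 (Bárány and Grinberg [1]).** *Let $K_1,\dots,K_P$ be subsets of the unit ball of a $d$-dimensional normed space, each containing $0$ in its convex hull. Then there are $x_i\in K_i$ such that every partial sum $x_1+\dots+x_i$ has norm at most $2d$.*

## D Proofs of main results in Section 3

### D.1 Proof of Theorem 3.1

Zero parameters show that $\widehat Q_{L,M},Q_*\in[0,2B^2]$. Fix any boundedly supported $\rho$ with $Q(\rho)\le2B^2$. Its cost is at most $2B^2/\lambda$, and no constant below depends on its radius. Fix $r\ge1$ and $\delta\in[r^{-2},1]$.

Only the head marginal $\alpha_t$ and the neuron marginal $\pi_t$ affect $Q$. Mass at the origin has no effect, so any two families of measures with masses at most one define an admissible model.

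**Step I: Bound the heads and the neurons.** Delete all heads with $\|\theta\|>r_0$, and let $E$ be the integral of $\|\theta\|^2$ over the deleted heads. By (C.1) and Lemma C.1, the risk increases by at most $CE/r_0$. The penalty decreases by $\lambda E/2$. With $r_0=2C/\lambda$, the objective does not increase.

Next, replace each neuron with $s=\|w\|/r>1$ by $w/s$, and multiply its mass by $s^2$. This preserves $k(t)=\int\|w\|^2d\pi_t$. Both $s\sigma(x/s)$ and $\sigma(x)$ lie in $[x_+-\chi s/2,\,x_+]$, so
$$\|s^2h(Z,w/s)-h(Z,w)\|_{\rm col}\le\chi\|a\|s/2\le\chi\|w\|^2/(2r).$$
The risk changes by at most $C\chi/r$. The new $\pi_t$ has mass at most $1+k(t)/r^2\le1+\delta k(t)$.

**Step II: Stretch the depth variable.** Put
$$\bar k=1+\delta\int_0^1k\le1+C\delta,\qquad t'(t)=\bar k^{-1}\int_0^t(1+\delta k).$$
At the new depth $t'(t)$, use the measures $\alpha_t$ and $\pi_t$ multiplied by $\bar k/(1+\delta k(t))$. This change of variables preserves the output and the cost.

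Now divide both measures by $\bar k$. This lowers the cost and changes the risk by at most $C\delta$. Both masses are at most one, so we have an admissible family $\tilde\rho$ with
$$Q(\tilde\rho)\le Q(\rho)+C(\delta+\chi/r),\qquad\|\theta\|\le r_0,\quad\|w\|\le r,\quad\int\|w\|^2d\tilde\rho_t\le\delta^{-1}.\tag{D.1}$$

**Step III: Select the particles.** We prove that
$$\widehat Q_{L,M}\le Q(\tilde\rho)+C\Big(\frac1{\delta L}+\Delta\Big),\qquad\Delta=\min\Big\{\frac r{\sqrt P},\frac{nr^2}P\Big\}.\tag{D.2}$$
We may assume $\Delta\le1$. Let $\bar\rho_l$ be the average of $\tilde\rho_t$ over $[(l-1)/L,l/L]$, and let $T_l$ be the state of $\tilde\rho$ at depth $l/L$. Set $k_l=L^{-1}\int(1+\|w\|^2)\,d\bar\rho_l$. Then $\sum_lk_l\le C$ and $k_l\le2/(\delta L)$. The state moves by at most $Ck_l$ on the $l$-th interval, so
$$T_l=T_{l-1}+\frac1{2L}\int\big(f(T_{l-1},\theta)+h(T_{l-1},w)\big)d\bar\rho_l+O(k_l^2).$$

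For each input $H$, define
$$\Phi_l(\beta)=\big(f(T_{l-1},\theta)+h(T_{l-1},w),\ \|\beta\|^2\big),\qquad E_l=\frac1{2P}\sum_{i\le l}\sum_{j=1}^M\Big(\Phi_i(\beta_{ij})-\int\Phi_i\,d\bar\rho_i\Big).$$
Note that $\|\Phi_l(\beta)\|\le C(1+\|w\|^2)$. We claim that some choice of $\beta_{lj}\in\mathrm{supp}\,\bar\rho_l$ satisfies $\mathbb E_\mu\max_l\|E_l\|\le C\Delta$.

First sample $\beta_{lj}\sim\bar\rho_l$ independently. For fixed $H$, $(E_l)$ is a martingale. Doob's inequality and $\|w\|^4\le r^2\|w\|^2$ give $\mathbb E\max_l\|E_l\|^2\le Cr^2/P$. Averaging over $H$, we find a realization with the bound $Cr/\sqrt P$.

If $n<\infty$, we can instead stack the summands over all $n$ inputs. They lie in a space of dimension at most $Cn$, and their maximum norm is at most $Cr^2/P$. For each $(l,j)$, the possible values of the summand contain $0$ in their convex hull. Lemma C.4 gives the bound $Cnr^2/P$, which proves the claim.

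The last coordinate of $E_L$ shows that the selected network has cost within $C\Delta$ of that of $\tilde\rho$. Thus Lemma C.1 applies, and the numbers $\hat k_l=L^{-1}+P^{-1}\sum_j\|w_{lj}\|^2$ have a bounded sum. Also $\|Z_{l-1/2}-Z_{l-1}\|_{\rm col}\le C/L$. Subtracting the two recursions gives
$$\|Z_l-T_l\|_{\rm col}\le\|E_l\|+C\sum_{i\le l}\hat k_i\big(\|Z_{i-1}-T_{i-1}\|_{\rm col}+L^{-1}\big)+\frac C{\delta L}.$$
The discrete Grönwall inequality, followed by averaging over $H$, proves (D.2).

**Step IV: Choose the parameters.** Combining (D.1) and (D.2) and taking the infimum over $\rho$, we obtain
$$\widehat Q_{L,M}-Q_*\le C\Big(\delta+\frac1{\delta L}+\frac\chi r+\Delta\Big).$$
Take $\delta=\max(L^{-1/2},r^{-2})$. The choices $r=P^{1/4}$ and, when $n\le P$, $r=(P/n)^{1/3}$ prove (i). The choice $r=L^{1/4}$ proves (ii).

For (iii) with $h=0$, delete the large heads and apply (D.2) with $r=\delta=1$. For $f=0$, skip Step I and make the change of variables in Step II with $\delta=1$, without the final division. The second moment at every depth is then at most $\bar k\le C$. Move each nonzero neuron radially to norm $\sqrt{\bar k}$, and multiply its mass by $\|w\|^2/\bar k$. For ReLU this preserves the objective, and the resulting mass is at most one. Now apply (D.2) with $r^2=1/\delta=\bar k$. ∎

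### D.2 Proofs of Theorem 3.2 and Corollary 3.1

Until Step IV, constants depend only on $D,N,\kappa,y_0,\lambda$. We write $o(1)$ for a quantity that tends to zero with $\epsilon+1/L$, uniformly in $M$ and in the task.

**Preparatory Step: Amplify first, then attend.** For scalar heads $(v_j,\omega_j)_{j\in[M]}$ and $X\in\mathbb R^{N+1}$, write
$$\mathcal A[v,\omega](X)_i=X_i+\frac1{2P}\sum_jv_j\,m(X,\omega_jX_i).$$
This map satisfies
$$\mathcal A[v,e^{-2s}\omega](e^sX)=e^s\mathcal A[v,\omega](X).\tag{D.3}$$
Given $S\in[0,C]$ and scalar heads bounded by $C$, define $X_0=e^Sx$, $X_l=\mathcal A[v_l,\omega_l](X_{l-1})$, and
$$Q_X=\tfrac12\mathbb E_\mu(y-X_{L,N+1})^2+\lambda\big(2S+\tfrac12\langle v^2+\omega^2\rangle\big).$$
We claim that
$$Q_*\le Q_X+C/L.\tag{D.4}$$

On a depth interval $[0,\zeta]$, use no attention and give mass $2S/(\zeta r^2)$ to the neuron $a=b=r\mathbf e$. This costs $2S$, and as $r\to\infty$ it multiplies the tokens by $e^S$. Divide $[\zeta,1]$ into $L$ equal intervals. On the $l$-th, use the empirical law of the heads $(v_{lj}\mathbf e\mathbf e^\top,\omega_{lj}\mathbf e\mathbf e^\top)$ and no neurons. Let $r\to\infty$ and then $\zeta\to0$. The output tends to that of an ODE whose Euler scheme is $(X_l)$. The heads are bounded, so the Euler error is at most $C/L$. This proves (D.4).

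Taking $S=S_*$, $v=1$, $\omega=0$ and $L\to\infty$ gives $Q_*\le q_*+C\epsilon$.

**Step I: Locate the discrete minimizer.** Let $\Theta$ minimize $\widehat Q$. By Theorem 3.1, $\widehat Q(\Theta)\le q_*+o(1)$. Put
$$v_{lj}=\|V_{lj}\|,\qquad S=\sum_lc_l,\qquad\bar z=\kappa e^{\langle v\rangle/2}\prod_l(1+c_l).$$
By (C.1), every output is at most $(1+\epsilon)\bar z$. The cost is at least $\frac12\langle v^2\rangle+2S$. Completing the square gives
$$\widehat Q(\Theta)\ge\Psi(\min(\bar z,y_0))+\frac\lambda2\langle(v-1)^2\rangle+2\lambda\sum_l\big(c_l-\log(1+c_l)\big)-C\epsilon .$$
The second and third terms are nonnegative, and $z_*<y_0$. Hence both terms are $o(1)$ and $\bar z=z_*+o(1)$. It follows that
$$\langle|v-1|\rangle=o(1),\qquad S=S_*+o(1).\tag{D.5}$$

Deleting one head raises the risk by at most $C\|V_{lj}\|/P$ and saves $\lambda\|\theta_{lj}\|^2/(2P)$. Minimality therefore gives $\|\theta_{lj}\|\le C$.

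An attention layer multiplies the diameter of the set of tokens by at most $1+\frac1{2P}\sum_jv_{lj}$, and a feed-forward layer by at most $1+c_l$. The diameter thus stays below $C\epsilon$. Since $m(Z,q)$ lies in the convex hull of the tokens, setting one $W_{lj}$ to zero raises the risk by at most $C\epsilon/P$. Minimality gives
$$\|W_{lj}\|^2\le C\epsilon.\tag{D.6}$$

**Step II: Construct a scalar network with a smaller risk.** Put
$$s_l=\sum_{k\ge l}c_k,\qquad\bar s=\frac1L\sum_ls_l=\sum_l\frac lLc_l,\qquad\Pi=\big\langle\min(\|w\|,\|w\|^2)\big\rangle.$$
For a number $\vartheta\in[0,1]$ to be chosen, let $\tilde v_{lj}=\max(v_{lj},\xi_0)$ and $\omega_{lj}=\|W_{lj}\|+\vartheta s_l$. Define
$$U_0=x,\qquad U_{l-1/2}=\mathcal A[\tilde v_l,\omega_l](U_{l-1}),\qquad U_l=e^{c_l}U_{l-1/2}.$$
All entries lie in $[2,B_0]$ for a constant $B_0$. Since $m(U,s)$ is nondecreasing in $s$, larger entries receive larger updates. Therefore $\mathrm{osc}(U_l)\ge\mathrm{osc}(x)$. By (D.6), we may take $\epsilon_0$ small enough that $\|W_{lj}\|B_0^2\le1/3$.

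For integer and half-integer $l$, let $d_l=\min_i(U_{l,i}-\|z_{l,i}\|)$, so that $d_0=0$. Suppose that $d_{l-1}\ge0$, and abbreviate $U=U_{l-1}$. By Lemma C.3, column $i$ of $f(Z_{l-1},\theta_{lj})$ has norm at most $v_{lj}\,m(U,\|W_{lj}\|U_i)$. The derivative $\partial_sm(U,s)$ is the variance of the entries of $U$ under the softmax weights. For bounded $s$ those weights are bounded below, so this variance is at least $c\,\mathrm{osc}(x)^2$. Using $m\ge2$ and $\tilde v_{lj}\ge\xi_0$, we obtain
$$d_{l-1/2}\ge d_{l-1}+\frac1P\sum_j(\tilde v_{lj}-v_{lj})+\frac{c\,\vartheta s_l}L\,\mathrm{osc}(x)^2 .$$

For the feed-forward layer, $\|a\sigma(b^\top z)\|\le\|a\|\sigma(\|b\|u)$ whenever $\|z\|\le u$. Lemma C.2 and $e^{c_l}\ge1+c_l+c_l^2/2$ give
$$d_l\ge d_{l-1/2}+c_l^2+\frac\chi{36P}\sum_j\min(\|w_{lj}\|,\|w_{lj}\|^2).$$
This closes the induction.

Since $|\tilde v-1|\le|v-1|$, (D.5) gives, for small $\epsilon$ and large $L$,
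$$U_{L,N+1}\le(\kappa+\epsilon)e^{\langle\tilde v\rangle/2+S}=z_*+o(1)\le y(H)-\xi_0 .$$
The output of $\Theta$ is at most $U_{L,N+1}-d_L$. Consequently,
$$\widehat R(\Theta)\ge\tfrac12\mathbb E_\mu(y-U_{L,N+1})^2+\xi_0\Big(\langle\tilde v-v\rangle+c\,\vartheta\nu\bar s+\sum_lc_l^2+\frac\chi{36}\Pi\Big).\tag{D.7}$$

**Step III: Move the dilations to the input.** Set $X_l=e^{s_{l+1}}U_l$, with $s_{L+1}=0$. Then $X_0=e^Sx$ and $X_L=U_L$. By (D.3), $(X_l)$ is the model of the preparatory step with heads $(\tilde v_{lj},e^{-2s_l}\omega_{lj})$.

For $s>0$ and $W\ge0$, the Cauchy–Schwarz inequality gives
$$e^{-4s}(W+\vartheta s)^2\le W^2+\frac{\vartheta^2s^2}{e^{4s}-1}\le W^2+\frac{\vartheta^2s}4 .$$
The outer inequality also holds at $s=0$. Moreover, $\tilde v^2-v^2\le2\xi_0(\tilde v-v)$. The cost in $Q_X$ therefore exceeds that of $\Theta$ by at most $\xi_0\langle\tilde v-v\rangle+\vartheta^2\bar s/8$. Choose $\vartheta$ to be a small constant multiple of $\nu$. Since $\lambda\le1$, (D.7) yields
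$$\widehat Q_{L,M}\ge Q_X+c\Big(\sum_lc_l^2+\nu^2\bar s+\chi\Pi\Big).\tag{D.8}$$

**Step IV: Balance the three losses.** By (D.5), we may assume $S\ge1/3$. If the blocks $l\le\sqrt L$ carry at least half of $S$, then $\sum_lc_l^2\ge S^2/(4\sqrt L)$. Otherwise $\bar s\ge S/(2\sqrt L)$. In both cases,
$$\sum_lc_l^2+\bar s\ge cL^{-1/2}.\tag{D.9}$$

The function $x\mapsto\min(\sqrt x,x)$ is subadditive, so $\Pi\ge\sum_l\min(\sqrt{c_l/P},c_l)$. If $c_l\le P^{-1/3}$, this minimum is at least $c_lP^{-1/3}$. If $c_l>P^{-1/3}$, then $c_l^2\ge c_lP^{-1/3}$. Hence
$$\sum_lc_l^2+\Pi\ge SP^{-1/3}.\tag{D.10}$$
Combine (D.4) with (D.8)–(D.10). Since $\nu>0$, the term $C/L$ is absorbed for large $L$. This proves Theorem 3.2. ∎

*Proof of Corollary 3.1.* Step III of Appendix D.1 applies directly to families supported in a ball of radius $r$, with constants depending on $r$. It gives $\widehat Q_{L,L}\le Q_r+C_r/L$. Equality $Q_r=Q_*$ would then contradict Theorem 3.2.

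For $n<\infty$ and $\chi=1$, Theorem 3.1, (D.4) and (D.8) give $\bar s+\Pi\le C\varepsilon_{L,M}$. We already have $S\ge1/3$. Finally, $4S=\langle\|w\|^2\rangle\le\Pi\cdot\max(1,\max_{l,j}\|w_{lj}\|)$, which gives the last assertion. ∎

## E Proofs of main results in Section 4

**Preparatory Step: Scalar dynamics.** All tokens have the same value $z(t)$ at depth $t$. We regard $\beta=(V,W,a,b)$ as a function of $(t,\beta^{(0)})\sim\mathrm{Unif}[0,1]\otimes\rho_0$. The symbols $\mathbb E$ and $\|\cdot\|_{L^2}$ refer to this probability space, and a dot denotes $\partial_\tau$. Put
$$\phi=\sigma(bz)/z,\qquad\psi(x)=x\sigma'(x)-\sigma(x)\in[0,\tfrac12],\qquad\xi=y_0-z(1).$$
The forward equation is $\partial_t\log z=\frac12\mathbb E[V+a\phi\mid t]$, so
$$F:=\log(z(1)/\kappa)=\tfrac12\mathbb E[V+a\phi].$$
The derivative of $\log z(1)$ with respect to $\log z(t)$ is
$$J(t)=\exp\Big(\frac12\int_t^1\mathbb E\big[a\psi(bz)/z\mid t'\big]dt'\Big),\qquad|\log J|\le\frac{\mathbb E|a|}{4\min z}.\tag{E.1}$$
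Thus $\nabla F=\frac J2(1,0,\phi,a\sigma'(bz))$ and $\dot\beta=\xi z(1)\nabla F-\lambda\beta$. With $\bar g=\xi z(1)/2$ and $g=\bar gJ$, the flow is
$$\dot V=g-\lambda V,\quad\dot W=-\lambda W,\quad\dot a=g\phi-\lambda a,\quad\dot b=ga\sigma'(bz)-\lambda b.\tag{E.2}$$
The right side is locally Lipschitz in $L^\infty$, and $\dot Q=-\|\dot\beta\|_{L^2}^2$. The resulting bound on the cost bounds $g$, so the solution is global and has bounded support at every finite time. While $g\ge0$, the quadrant $\mathcal O=\{a>0,b>0\}$ is forward invariant.

The formula for $F$ gives, for any $\rho$,
$$Q=\Psi(z(1))+\frac\lambda2\mathbb E\big[(V-1)^2+W^2\big]+\lambda\,\mathbb E\big[\tfrac12\|w\|^2-a\phi\big].\tag{E.3}$$
The last two terms are nonnegative, so $Q\ge q_*$ when $z(1)\ge\kappa$. When $z(1)<\kappa$, we have $Q\ge\frac12(y_0-\kappa)^2\ge q_*$. Together with the preparatory step of Appendix D.2, this shows $Q_*=q_*$.

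*Proof of Theorem 4.1.*

**Step I: Show that the feed-forward layers remain in use.** Let $R_0$ bound the support of $\rho_0$. Initially $|F|\le F_0:=R_0/2+R_0^2/4$. Let
$$k_0=\mathbb E_{\rho_0}[\sigma(b/2)^2\mathbf 1\{a>0\}]>0.$$
Choose $\eta\in(0,1)$ with $\gamma:=(1-\eta)^2\sqrt{1+k_0}>1$. Then choose $\Lambda\ge F_0+2$ such that
$$R_0+2(\Lambda+F_0)/\gamma\le2\Lambda-3 .$$
Set $y_0=\kappa e^\Lambda$ and $\Gamma=e^{\Lambda+\Lambda^2}$. We will take $\kappa$ large in terms of these constants only. Whenever $\|\beta\|_{L^2}\le2\Lambda$, we have
$$1\le\kappa/\Gamma\le z\le\Gamma\kappa,\qquad J=1+O(1/\kappa).\tag{E.4}$$

Let $\tau_1$ be the first time at which $\xi=\sqrt\lambda$, or $\|\beta\|_{L^2}=2\Lambda$, or $\lambda\tau=\log2$. Up to $\tau_1$, we have $\xi z(1)\ge\sqrt\lambda\,\kappa/\Gamma$. Neurons starting in $\mathcal O$ satisfy $b\ge b^{(0)}/2$, and hence $\phi\ge\sigma(b^{(0)}/2)$ by convexity. For large $\kappa$, it follows that
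$$\|\nabla F\|_{L^2}\ge\tfrac12(1-\eta)\sqrt{1+k_0},\qquad\lambda\|\beta\|_{L^2}\le\eta\,\xi z(1)\|\nabla F\|_{L^2}.$$
Therefore
$$\dot F\ge(1-\eta)\xi z(1)\|\nabla F\|_{L^2}^2\ge\frac\gamma2\,\xi z(1)\|\nabla F\|_{L^2}\ge\frac\gamma2\,\partial_\tau\|\beta\|_{L^2}.$$
Since $F\le\Lambda$ on this interval, integration gives $\|\beta\|_{L^2}\le2\Lambda-3$. The same display gives $\dot F\ge\sqrt\lambda\,\kappa/(4\Gamma)$, so $\lambda\tau_1=O(1/\kappa)<\log2$. Thus $\xi=\sqrt\lambda$ at $\tau_1$, and
$$Q\le\tfrac\lambda2\big(1+(2\Lambda-3)^2\big)\le\tfrac\lambda2(2\Lambda-2)^2\qquad(\tau\ge\tau_1).$$
From then on $\|\beta\|_{L^2}\le2\Lambda-2$ and $|\xi|\le2\Lambda$. Hence (E.4) persists, $F\ge\Lambda-\frac12$ for large $\kappa$, and
$$\mathbb E[a\phi]=2F-\mathbb EV\ge1.\tag{E.5}$$

**Step II: Show that $g$ is eventually close to $\lambda$.** Put $u=a+b$. Whenever $bz\ge1$, (E.2) gives
$$\dot u=(g-\lambda)u-\frac g{2z}.\tag{E.6}$$
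Consider the event $\mathcal E=\{a>0,\ b\ge1/(4\Lambda)\}$. Since $a\phi\le a_+b_+$ and $\mathbb E|a|\le2\Lambda$, (E.5) implies $\mathbb E[ab\mathbf 1_{\mathcal E}]\ge1/2$. Hence $\mathbb E[u^2\mathbf 1_{\mathcal E}]\ge2$. On $\mathcal E$ we have $bz\ge1$ for large $\kappa$, and
$$\dot u/u=\bar g\,(1+O(1/\kappa))-\lambda .$$

Let $\eta_1=1/(32\Gamma^2)$. For large $\kappa$, the inequality $|\bar g-\lambda|\ge\eta_1\lambda/2$ therefore forces $\|\dot\beta\|_{L^2}\ge\eta_1\lambda/4$. The function $\bar g$ is Lipschitz in $\tau$, because $\dot F$ is bounded. Also $\int_0^\infty\|\dot\beta\|_{L^2}^2<\infty$. It follows that $|\bar g-\lambda|\le\eta_1\lambda$ after some time $\tau_2$. By (E.4), for large $\kappa$,
$$|g-\lambda|\le2\eta_1\lambda\qquad\text{for all }t\text{ and all }\tau\ge\tau_2 .$$
We now fix $\kappa$. Subsequent constants may depend on $\rho_0$ and $\lambda$.

**Step III: Separate living and dead neurons.** From (E.2),
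$$\tfrac12\partial_\tau\|w\|^2=ga\big(\phi+b\sigma'(bz)\big)-\lambda\|w\|^2.\tag{E.7}$$
Call a neuron *dead* if $\|w\|\le r_1:=2\Gamma/\kappa$, and *alive* otherwise. A dead neuron has $bz\le2\Gamma^2$, and so $\phi\le(1-\frac1{4\Gamma^2})b_+$. After $\tau_2$, the right side of (E.7) is then at most
$$\big[(1+2\eta_1)(1-4\eta_1)-1\big]\lambda\|w\|^2\le-2\eta_1\lambda\|w\|^2 .$$
Dead neurons thus remain dead and decay exponentially.

Outside $\mathcal O$, (E.7) shows that $\|w\|^2$ decays at rate at least $2\lambda$. Inside $\mathcal O$,
$$\partial_\tau(a^2-b^2)=-2ga\psi(bz)/z-2\lambda(a^2-b^2)\le-2\lambda(a^2-b^2).$$
By the invariance of $\mathcal O$, every neuron satisfies $a^2-b^2\le Ce^{-2\lambda\tau}$, and those outside $\mathcal O$ satisfy $\|w\|\le Ce^{-\lambda\tau}$. Hence, after some time $\tau_3\ge\tau_2$, every living neuron lies in $\mathcal O$ and has $b\ge r_1/2\ge1/z$. In particular, it obeys (E.6).

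**Step IV: Bound the fraction of living neurons.** At each depth, the planar flow of $w$ up to time $\tau_3$ is bi-Lipschitz on the initial support, uniformly in $t$. Thus $u(\tau_3)$ is bounded, and its conditional density given $t$ is uniformly bounded.

Fix a large $\tau$, and put $I(t)=\int_{\tau_3}^\tau(g-\lambda)$. A neuron that is alive at time $\tau$ obeys (E.6) throughout $[\tau_3,\tau]$. Its value $u(\tau)>0$ is then an affine function of $u(\tau_3)$, depending only on $t$, with slope $e^{I(t)}$. Consequently,
$$\mathbb P(\text{alive at }\tau,\ u(\tau)\le\tau\mid t)\le C\tau e^{-I(t)}.$$
For each such neuron, dividing (E.6) by $u$ also gives
$$I(t)=\log\frac{u(\tau)}{u(\tau_3)}+\int_{\tau_3}^\tau\frac g{2zu}\ge-C+c\int_{\tau_3}^\tau\frac1u .$$
If $u\le K$ during at least half of $[\tau_3,\tau]$, this forces $I(t)\ge c\tau/K-C$.

Since $\mathbb Eu^2\le C$ at all times, Markov's inequality bounds the probability that $u>K$ during at least half of that interval by $C/K^2$. It also gives $\mathbb P(u(\tau)>\tau)\le C/\tau^2$. The fraction $p(\tau)$ of living neurons therefore satisfies
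$$p(\tau)\le C\big(K^{-2}+\tau^{-2}+\tau e^{-c\tau/K}\big).$$
Taking $K=c\tau/(3\log\tau)$ gives $p(\tau)\le C(\log\tau/\tau)^2$.

Neurons that are dead at time $\tau/2$ have norm at most $e^{-c\tau}$ at time $\tau$. By Cauchy–Schwarz,
$$\ell(\tau):=\mathbb E\|w\|\le C\sqrt{p(\tau/2)}+e^{-c\tau}\le C\log\tau/\tau.\tag{E.8}$$
Since $\mathbb E\|w\|^2\ge2$ by (E.5), the largest norm is at least $2/\ell(\tau)$. This proves (ii).

**Step V: Bound the objective.** Put $G=Q-Q_*$. For $\tau\ge\tau_3$, both living and dead neurons satisfy
$$\dot a+\dot b=(g-\lambda)u+O(\min(\|w\|,1)),\qquad\dot a-\dot b=-(g+\lambda)(a-b)+O(\min(\|w\|,1)).$$
By (E.1), $g=\bar g+O(\ell)$. Multiply the first equation by $u$ and average. Since $2\le\mathbb Eu^2\le C$, we get
$$|\bar g-\lambda|+\sup_t|g-\lambda|\le C(\|\dot\beta\|_{L^2}+\ell).\tag{E.9}$$
The second equation gives $\mathbb E(a-b)^2\le C(\|\dot\beta\|_{L^2}^2+\ell)$.

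We now bound each term of (E.3). Strong convexity gives $\Psi(z(1))-q_*\le\Psi'(z(1))^2\le(\bar g-\lambda)^2$. Next, $\lambda(V-1)=g-\lambda-\dot V$ and $\lambda W=-\dot W$. Finally, $\frac12\|w\|^2-a\phi=\frac12(a-b)^2+O(\|w\|)$ for both kinds of neurons. Altogether,
$$G\le C(\|\dot\beta\|_{L^2}^2+\ell),\qquad\text{so}\qquad\dot G\le-cG+\ell .$$
With (E.8), this proves $G\le C\log\tau/\tau$.

It now follows from (E.3) and (E.8) that $(V,W,a,b)\to(1,0,0,0)$ in $L^1$ and $z(1)\to z_*$. The limiting risk is $\frac12(y_0-z_*)^2=2\lambda^2/z_*^2\le\lambda^2$. In contrast, $R(\rho_\infty)=\frac12(y_0-\kappa\sqrt e)^2\ge1$. This proves (iii).

It remains to exclude $G=o(1/\tau)$. Suppose that it holds. By (E.3) and Lemma C.2, living neurons contribute at most $CG$ to $\ell$. Dead neurons contribute at most $r_1p(\tau/2)+e^{-c\tau}$. Hence $\ell=o(1/\tau)$. Moreover,
$$\int_\tau^{2\tau}\|\dot\beta\|_{L^2}\le\sqrt{\tau G(\tau)}=o(1).$$
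Summing (E.9) over dyadic intervals gives $\int_{\tau_3}^\tau\sup_t|g-\lambda|=o(\log\tau)$. By (E.7), $\partial_\tau\log\|w\|\le g-\lambda$, so the largest norm is at most $\tau^{o(1)}$. This contradicts (ii) and completes the proof of (i). ∎

*Proof of Corollary 4.1.* Steps I–III of Appendix D.2 and (D.10) do not require $\nu>0$. For $\epsilon=0$, the model $X$ constructed there has output at most $\tilde z=\kappa e^{\langle\tilde v\rangle/2+S}\in[\kappa,y_0]$. Its cost is at least $2\log(\tilde z/\kappa)-\frac12$. Hence $Q_X\ge\Psi(\tilde z)\ge Q_*$, and (D.8) and (D.10) give $\widehat Q_{L,M}\ge Q_*+cP^{-1/3}$. By Theorem 4.1(i), $Q(\rho^{(\tau)})\le Q_*+\frac c2P^{-1/3}$ once $\tau\ge CP^{1/3}\log P$. ∎

## F Proofs of auxiliary results

### F.1 Proof of Lemma C.1

The average of $\|V\|$ is at most $\sqrt{2A_0}$. Thus (C.1) and Grönwall's inequality give $B_0=B\exp(\sqrt{A_0/2}+A_0/2)$.

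On this ball, an infinitesimal perturbation of $Z$ of size $\eta$ changes each logit by at most $2B_0\|W\|\eta$. Since $\|z_k-m\|\le2B_0$, the encoder $f$ has Lipschitz constant at most $\|V\|(1+4B_0^2\|W\|)$. The encoder $h$ has Lipschitz constant at most $\|w\|^2/2$. Both have bounded averages, and only the second moment of the neuron measure is used. The last assertion follows from Grönwall's inequality, since the loss is Lipschitz on bounded sets. ∎

### F.2 Proof of Lemma C.2

Replacing $a,b$ by their absolute values can only decrease the left side. For $a,b\ge0$, it equals
$$\tfrac z2(a-b)^2+a\big(bz-\sigma(bz)\big),$$
which is nonnegative. This settles ReLU. For HuberizedReLU, $x-\sigma(x)\ge\frac12\min(x,1)$ when $x\ge0$. If $|a-b|\ge r/3$, the first term is at least $r^2/18$. Otherwise $\min(a,b)\ge r/\sqrt2-r/3\ge r/3$, and the second term is at least $\frac r6\min(r/3,1)$. ∎

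### F.3 Proof of Lemma C.3

For scalar tokens in $[0,B_0]$, the derivative $\partial_sm(u,s)$ is a variance, and $\partial_{u_k}m(u,s)=p_k(1+s(u_k-m))\ge0$. It therefore suffices to treat $u_k=\|z_k\|$ and $s=\|q\|$.

Let $z,z'$ be independent columns of $Z$, drawn with probabilities proportional to $e^{q^\top z_k}$, so that $\mathbb Ez=m(Z,q)$. Put $r=\|z\|$ and $\varphi=sr-q^\top z\in[0,2/3]$, and define $r',\varphi'$ likewise. Then
$$m(u,s)=\mathbb Er+\mathrm{Cov}(r,e^\varphi)/\mathbb Ee^\varphi .$$
By the arithmetic–geometric mean inequality,
$$(r-r')(\varphi-\varphi')\ge\tfrac s2\big[(r-r')^2-\|z-z'\|^2\big]=-s\,(rr'-z^\top z').$$
The right side is nonpositive, and $e^\varphi-e^{\varphi'}$ equals $\varphi-\varphi'$ times a number in $[1,2]$. Hence
$$\mathrm{Cov}(r,e^\varphi)=\tfrac12\mathbb E\big[(r-r')(e^\varphi-e^{\varphi'})\big]\ge-s\big[(\mathbb Er)^2-\|\mathbb Ez\|^2\big]\ge-\big(\mathbb Er-\|\mathbb Ez\|\big),$$
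where the last step uses $2sB_0\le1$. Since $\mathbb Ee^\varphi\ge1$, we conclude that $m(u,s)\ge\|\mathbb Ez\|$. ∎
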